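# The mixing time of Lenk's sampler for Fourier series regression and its effect on model choice

Claude

*Autonomous unpublished manuscript*

**Summary.** Lenk (1999) fitted a regression model with $K$ Fourier coefficients by a Gibbs sampler that moves their rate of decay $\gamma$ with a slice step. This paper shows that, when the prior variances decay geometrically, the maximal autocorrelation of the chain stays above $1/2$ for order $K^4$ sweeps. The bound holds for every data set, however the other parameters are updated. For an orthogonal design with only an intercept, data drawn from the model and $\log(n)\ll K<n$, the sampler has an Ornstein–Uhlenbeck limit on the time scale $3\gamma^3K^4/\{2\log^3(n)\}$. This gives its mixing time from warm starts with the exact constant. For the same design, $K=n-1$ and geometrically decaying true coefficients, the accompanying estimate of the marginal likelihood from $U\le n^4$ stationary draws is too small by a factor of at least $n^{2-o(1)}U^{-1/2}$. An example shows that this error can reverse the choice of model.

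*Keywords*: Bayes factor; Diffusion limit; Gibbs sampler; Mixing time; Slice sampling

## 1. Introduction

This paper studies the cost of posterior computation in the model of Lenk (1999),

$$y_i=d_i'\beta+\sum_{k=1}^K\theta_k\,\phi_k(x_i)+\epsilon_i,\qquad \phi_k(x)=2^{1/2}\cos(\pi kx),\qquad i=1,\ldots,n, \tag{1}$$

where $0\le x_i\le1$ and the errors are independent $N(0,\sigma^2)$. Given $\tau$ and $\gamma$, the coefficients $\Theta=(\theta_k)$ are independent with

$$\theta_k\sim N\{0,\tau^2\exp(-\gamma c_k)\},\qquad\gamma>c.$$

The geometric smoother has $c_k=k$ and $c=0$, and the algebraic smoother has $c_k=\log(k)$ and $c=1$. The other parameters have fixed independent priors: $\beta$ is normal with covariance $B_0$, $\sigma^2\sim\mathrm{IG}(r_0/2,s_0/2)$, $\tau^2\sim\mathrm{IG}(u_0/2,v_0/2)$ and $\gamma-c$ is exponential with rate $w_0$.

An attraction of the model is that $K$ seems to need no tuning, because the prior suppresses the unwanted terms. Lenk's convergence theorem takes $K=n-1$. His algorithm learns $\gamma$ from the data, and its output is reused to compare model (1) with its parametric submodel. The results below show how far these features can be combined. Terms that have no visible effect on the fitted curve set the speed of the algorithm, and through it they can decide which model is selected.

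It is well known that alternating between a hyperparameter and many latent variables can be slow (Roberts and Stramer, 2001; Papaspiliopoulos *et al.*, 2007). The closest work is that of Agapiou *et al.* (2014). They derived the one-step drift and variance of the Gibbs chain for the scale of a Gaussian prior, which suggest a cost that is linear in the dimension, and they examined a regularity parameter numerically. Wang *et al.* (2026) gave a non-asymptotic spectral gap bound of the same order for a global scale. For slice samplers, Roberts and Rosenthal (1999) and Natarovskii *et al.* (2021) proved convergence bounds, and Neal (2003) warned that many auxiliary variables can slow a chain.

This paper treats the decay parameter, with the scale and the error variance also unknown. It obtains matching upper and lower bounds, and the whole convergence profile, for the algorithm as it is run. We know of no earlier result of this kind for a Gaussian series prior with an unknown rate of decay.

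Several ideas are borrowed. Bounding autocorrelations by conditional variances goes back to Liu *et al.* (1994). Posterior normality was used to analyse samplers by Belloni and Chernozhukov (2009) and Ascolani and Zanella (2024). Diffusion limits for samplers are familiar from Roberts *et al.* (1997), and the removal of fast variables is in the spirit of Kurtz (1973). Wong *et al.* (2020) studied the bias that arises in bridge sampling when the same draws are used to fit an auxiliary density and to evaluate the estimator. Here slow mixing magnifies a bias of that type to a power of $n$.

Section 2 gives lower bounds for finite samples, Section 3 finds the exact mixing time and Section 4 treats model choice. Section 5 discusses the scope of the results.

## 2. Lower bounds for finite samples

Define

$$b=\frac12\sum_{k=1}^Kc_k-w_0,\qquad H(\gamma)=\frac1{2\tau^2}\sum_{k=1}^K\theta_k^2\exp(\gamma c_k),$$

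and assume throughout that $b>0$. For large $K$, $b\sim K^2/4$ for the geometric smoother and $b\sim K\log(K)/2$ for the algebraic smoother. The full conditional density of $\gamma$ is proportional to $\exp\{b\gamma-H(\gamma)\}$.

Following Damien *et al.* (1999), Lenk attached a uniform auxiliary variable to each term of $H$. These variables matter only through the upper limit $\gamma^+$ that they place on $\gamma$, so his *slice step* is as follows.

1. Draw $\gamma^+>\gamma$ with $\Pr(\gamma^+>s)=\exp\{H(\gamma)-H(s)\}$ for $s\ge\gamma$.
2. Draw the new $\gamma$ from the density proportional to $\exp(b\gamma)$ on $(c,\gamma^+)$.

A sweep of *Lenk's sampler* consists of this step and draws of $\beta$, $\Theta$, $\sigma^2$ and $\tau^2$ from their full conditionals. Let $S$ be the kernel of the slice step. The lower bounds apply to every kernel

$$P=Q_1SQ_2 \tag{2}$$

in which $Q_1$ and $Q_2$ preserve the posterior and leave $\gamma$ unchanged. They may be non-reversible, and they may draw all the other parameters jointly and exactly given $\gamma$.

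**Theorem 1.** Let $\{\gamma^{(t)}\}$ come from a stationary chain with kernel (2).

(i) For either smoother, every design and every data vector $Y$,
$$E\{(\gamma^{(t)}-\gamma^{(0)})^2\mid Y\}\le4t/b^2.$$

(ii) Under the same conditions, with the supremum over square integrable $f$,
$$\sup_f\ \mathrm{corr}\{f(\gamma^{(0)}),f(\gamma^{(t)})\mid Y\}\ge1-\frac{w_0^2\,t}{2b^2}.$$

(iii) For the geometric smoother with $K\ge2$, replace $S$ by an exact draw of $\gamma$, or of $(\tau^2,\gamma)$, from its full conditional. Then, averaging over the prior predictive distribution of $Y$,
$$E(\gamma^{(t)}-\gamma^{(0)})^2\le240\,t/(K^3-K).$$

The proof of theorem 1 is in Appendix A.

By part (ii), the maximal autocorrelation is at least $1/2$ for $b^2/w_0^2$ sweeps. This is of order $K^4$ for the geometric smoother and $K^2\log^2(K)$ for the algebraic smoother. The functions that give this bound lie in the upper tail of $\gamma$. Part (i) concerns the bulk of the posterior, which takes at least of order $b^2\,\mathrm{var}(\gamma\mid Y)$ sweeps to cross.

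## 3. The exact mixing time

The next theorem shows that $b^2$ times the asymptotic posterior variance of $\gamma$ is the time scale of the entire chain. On that scale the chain forgets everything about its starting point except $\gamma$, and $\gamma$ follows an Ornstein–Uhlenbeck process.

Let $\mu$ be the posterior of all the parameters, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Let $\nu$ be the standard normal distribution, and define

$$O_tf(\xi)=\int f\{e^{-t}\xi+(1-e^{-2t})^{1/2}s\}\,\nu(\mathrm ds).$$

Let $t_n(a)$ be the least number of sweeps that brings every initial distribution with $\mu$-density at most 2 within total variation distance $a$ of $\mu$.

**Theorem 2.** Assume the following.

(a) The smoother is geometric, $d_i=1$ and $x_i=(2i-1)/2n$.

(b) $K\le n-1$ and $K/\log(n)\to\infty$.

(c) The parameters are drawn from the prior and the data from model (1). The generating value of $\gamma$ is $\gamma_*$.

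(d) $P$ is Lenk's sampler, with its five updates in any fixed order.

Let $\hat\gamma$ be the posterior median of $\gamma$, and set

$$\delta_n^2=\frac{24\gamma_*^3}{\log^3(n)},\qquad\xi=\frac{\gamma-\hat\gamma}{\delta_n},\qquad T_n=b^2\delta_n^2\sim\frac{3\gamma_*^3K^4}{2\log^3(n)}. \tag{3}$$

Then the following limits hold in probability.

(i) The posterior distribution of $\xi$ converges to $\nu$ in total variation.

(ii) For a function $f$ of all the parameters, write $\bar f(\xi)=E(f\mid\xi,Y)$, extended by 0 outside the range of $\xi$. For every $t>0$,
$$\sup_{|f|\le1}\big\|P^{\lfloor tT_n\rfloor}f-(O_t\bar f)(\xi)\big\|\to0.$$

(iii) For $0<a<1/2$,
$$t_n(a)/T_n\to-\log\{\sin(\pi a)\}.$$

The proof of theorem 2 is in Appendix B.

The bound 2 on the initial density only serves to give a closed form. The adjoint of $P$ is the sampler in reverse order, so part (ii) describes the evolution of any bounded initial density. If the bound is $M$, the distance after $tT_n$ sweeps is at most $(M-1)^{1/2}e^{-t}/2+o_P(1)$.

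With $K=n-1$ the mixing time has exact order $n^4/\log^3(n)$. To indicate its size, equation (3) gives about four million sweeps at $n=250$ and $\gamma_*=0.5$. The slice step is only part of the cause. By theorem 1(iii), an exact Gibbs update would still need at least of order $n^3/\log^3(n)$ sweeps to move $\gamma$ by $\delta_n$.

Part (i) also corrects a remark made before theorem 1 of Lenk (1999), that the posterior of the smoothing parameters concentrates faster than the mean integrated squared error decreases. For the geometric smoother the posterior spread of $\gamma$ is of order $\log^{-3/2}(n)$, even when the model is true.

## 4. Model choice

Let $H_2$ be model (1), and let $H_1$ be the submodel $\Theta=0$ with the same priors for $\beta$ and $\sigma^2$. Write $m_1$ and $m_2$ for the marginal densities of $Y$, and $B=m_2/m_1$ for the Bayes factor.

Lenk estimated $m_2$ by the method of Gelfand and Dey (1994), after integrating out $\Theta$. For the geometric smoother let $\Omega=(\beta,\log\sigma^2,\log\tau^2,\log\gamma)$. The estimate from $U$ consecutive draws is

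$$\tilde m_2=\left\{\frac1U\sum_{u=1}^U\frac{h(\Omega^{(u)})}{p(Y\mid\Omega^{(u)})\,p(\Omega^{(u)})}\right\}^{-1}, \tag{4}$$

where $h$ is the normal density with the sample mean and covariance of these draws. The sample covariance is assumed to be non-singular, so that $h$ is defined. To isolate the error in equation (4), take $m_1$ to be known and put $\tilde B=\tilde m_2/m_1$.

A short run visits only a narrow range of $\gamma$. The density $h$ is fitted to that range, and the estimate omits the posterior mass outside it. Discarding initial draws cannot help, since the next theorem starts the chain in equilibrium. Its condition on the regression function is the geometric decay assumed in Lenk's theorem.

**Theorem 3.** Assume condition (a) of theorem 2 and the following.

(b) $K=n-1$.

(c) $y_i=\beta_*+g(x_i)+\epsilon_i$ with independent $N(0,\sigma_*^2)$ errors, where $g=\sum_{k\ge1}\theta_k^*\phi_k$ and $|\theta_k^*|\le C_0e^{-\rho k}$ for fixed $C_0,\rho>0$. The true values may change with $n$, provided that $\beta_*$ and $\log\sigma_*$ stay bounded.

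(d) The $U\le n^4$ draws come from a stationary chain with kernel (2).

Then the following statements hold.

(i) There is an absolute constant $q$ such that, with probability tending to 1,
$$\frac{\tilde B}{B}\le\frac{U^{1/2}\log^q(n)}{n^2}.$$

(ii) If $U\le n^{4-a}$ for some $0<a<4$, there are true values satisfying condition (c), with $g=\theta_1^*\phi_1$, for which
$$\liminf_{n\to\infty}\ \Pr\big(B\ge n^{a/8}\ \text{ and }\ \tilde B\le n^{-a/8}\big)>0.$$

The proof of theorem 3 is in Appendix C.

On the event in part (ii), with equal prior probabilities, the posterior probability of $H_2$ tends to 1 while its computed value tends to 0. For a fixed run length, part (i) says that the computation lowers $\log(B)$ by at least $\{2-o(1)\}\log(n)$. This is the penalty that the Schwarz criterion would assign to four additional parameters.

## 5. Discussion

Theorem 1(i)–(ii) covers both smoothers and arbitrary covariates. Theorems 2 and 3 are proved only for the geometric smoother with an intercept and an orthogonal design. The upper bound on the mixing time concerns warm starts, and theorem 3 gives a necessary run length without showing that it is sufficient. Lenk (1999) did not report $K$ or the run lengths for his numerical work, and no claim is made about his tables.

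The lower bounds point to a remedy. Improving the updates of the other parameters cannot remove the factor $K^4$, and an exact Gibbs update of $\gamma$ still leaves $K^3$. One can keep $K$ small, which restores a tuning problem, or move $\gamma$ with $\Theta$ integrated out, as in the marginal algorithm of Agapiou *et al.* (2014). The integrated likelihood is already required in equation (4), and lemma 2 below shows that, in the setting of theorem 2, the resulting four-dimensional target is asymptotically normal.

## Appendix A: Proof of theorem 1

### A.1. The slice step

In equilibrium, given the other parameters, $(\gamma,\gamma^+)$ has density proportional to

$$e^{b\gamma}\,H'(\gamma^+)\,e^{-H(\gamma^+)}\,I[c<\gamma<\gamma^+].$$

The second half of the slice step is therefore a draw from the conditional distribution of $\gamma$. Hence $S$ is self-adjoint with $0\le S\le I$, and

$$\mathcal E(f):=\langle f,(I-S)f\rangle=E\{\mathrm{var}(f\mid\gamma^+,\beta,\Theta,\sigma,\tau)\}.$$

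This is also half the mean-square change in $f$ during a slice step.

Given $\gamma^+$, the variable $W=b(\gamma^+-\gamma)$ is a standard exponential variable conditioned to lie below $s=b(\gamma^+-c)$. Its variance is $1-s^2e^s/(e^s-1)^2$. Thus, for all data,

$$\mathcal E(\gamma)\le b^{-2},\qquad E(W^4)\le24. \tag{5}$$

Let $p(\cdot,\gamma)$ be the posterior density, where the dot stands for the other parameters. Multiplying $\exp\{b\gamma-H(\gamma)\}$ by the survivor function of $\gamma^+$ gives

$$p(\cdot,\gamma)\Pr(W>w\mid\cdot,\gamma)=e^{-w}\,p(\cdot,\gamma+w/b),\qquad w\ge0. \tag{6}$$

This identity remains true after any of the other parameters are integrated out.

### A.2. A bound on displacement

**Lemma 1.** Let $P$ have the form (2), where $S$ is any self-adjoint Markov operator with $0\le S\le I$. For a square integrable function $f$ of $\gamma$,

$$\tfrac12E\{f(\gamma^{(t)})-f(\gamma^{(0)})\}^2=\langle f,f-P^tf\rangle\le2t\,\mathcal E(f).$$

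*Proof.* The contractions $Q_1$ and $Q_2$ fix $f$, and so do their adjoints. Put $f_i=P^if$. Then

$$\langle f,f_i-f_{i+1}\rangle=\langle f,(I-S)Q_2f_i\rangle\le\{\mathcal E(f)\,\mathcal E(Q_2f_i)\}^{1/2}.$$

Since $S^2\le S$,

$$\mathcal E(Q_2f_i)\le\|Q_2f_i\|^2-\|SQ_2f_i\|^2\le\|f_i\|^2-\|f_{i+1}\|^2.$$

Write $\Gamma=\langle f,f-f_t\rangle\ge0$. Summing over $i<t$ and applying the Cauchy–Schwarz inequality gives $\Gamma^2\le t\,\mathcal E(f)(\|f\|^2-\|f_t\|^2)$. The last factor equals $2\Gamma-\|f-f_t\|^2$, which is at most $2\Gamma$. ∎

### A.3. The three bounds

Part (i) follows from lemma 1 and inequality (5).

For part (ii), the likelihood with $\beta$ and $\sigma$ integrated out is a positive, bounded and continuous function of $\Theta$. The prior of $\Theta$ given $\gamma$ converges weakly as $\gamma\to\infty$. So the marginal posterior density satisfies $e^{w_0\gamma}p(\gamma)\to\Lambda$ for some $0<\Lambda<\infty$. By equation (6),

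$$\Pr(\gamma^+>s)=\Pr(\gamma>s)+p(s)\frac{1-e^{-b(s-c)}}b\sim\Lambda\Big(\frac1{w_0}+\frac1b\Big)e^{-w_0s}.$$

As $A\to\infty$, the law of $\gamma^+-A$ multiplied by $e^{w_0A}$ therefore converges weakly on each interval $[0,l]$ to the measure $\Lambda(1+w_0/b)e^{-w_0s}\,\mathrm ds$.

Take $f=e^{w_0\gamma/2}I[A\le\gamma\le A+l]$. Then $E(f)\to0$ and $\|f\|^2\to\Lambda l$. When $\gamma^+=A+s$ with $0\le s\le l$, direct integration gives

$$E(f\mid\gamma^+)\ge\frac b{b+w_0/2}\,e^{w_0\gamma^+/2}(1-e^{-bs}).$$

Consequently

$$\liminf_{A\to\infty}E\{E(f\mid\gamma^+)^2\}\ge\Lambda\,\frac{b(b+w_0)}{(b+w_0/2)^2}\int_0^l(1-e^{-bs})^2\,\mathrm ds.$$

Now $\mathcal E(f)=\|f\|^2-E\{E(f\mid\gamma^+)^2\}$. Letting $l\to\infty$ yields

$$\inf_f\frac{\mathcal E(f)}{\mathrm{var}(f)}\le1-\frac{b(b+w_0)}{(b+w_0/2)^2}=\frac{w_0^2}{(2b+w_0)^2}\le\frac{w_0^2}{4b^2},$$

and lemma 1 gives part (ii).

In part (iii), $S$ is a conditional expectation given variables that include $\Theta$. So $\mathcal E(\gamma)\le\|\gamma-\check\gamma\|^2$ for any function $\check\gamma$ of $\Theta$. Let $-\check\gamma$ be the least squares slope of $\log(\theta_k^2)$ on $k$. Under the prior this regression has independent, identically distributed errors with variance $\pi^2/2<5$. Hence $E(\gamma-\check\gamma)^2\le60/(K^3-K)$. Apply lemma 1 and average over $Y$. ∎

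## Appendix B: Proof of theorem 2

### B.1. The posterior

Put $L=\log(n)$, $\kappa=\log\sigma^2$, $\eta=\log\tau^2$ and $\omega=(\beta,\kappa,\eta,\gamma)$. With $\phi_0=1$, the variables $X_k=n^{-1/2}\sum_iy_i\phi_k(x_i)$, $0\le k<n$, are an orthogonal transformation of $Y$. Given $\omega$ they are independent, with $X_0\sim N(n^{1/2}\beta,\sigma^2)$ and

$$X_k\sim N(0,V_k),\qquad V_k=e^\kappa+ne^{\eta-\gamma k}I[k\le K],\qquad k\ge1. \tag{7}$$

Define $\lambda_k=1-\sigma^2/V_k$, $\chi_k=X_k^2/V_k$ and $Z_k=\theta_ke^{\gamma k/2}/\tau$. Let $A_n=\mathrm{diag}(n^{-1/2},n^{-1/2},L^{-1/2},\delta_n)$, and let $\omega_*$ be the generating value of $\omega$. The *joint law* is the distribution of the parameters and data under the prior and model (1).

**Lemma 2.** There are centres $\hat\omega=\omega_*+o_P(1)$, with last coordinate $\hat\gamma$, such that the posterior density $p_n$ of $z=A_n^{-1}(\omega-\hat\omega)$ has the following properties.

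(i) In probability, $p_n$ and $\nabla p_n$ converge uniformly on compact sets to $p_\infty$ and $\nabla p_\infty$. Here $p_\infty$ is a non-singular centred normal density that depends continuously on $\omega_*$, and its marginal for $z_4=\xi$ is $\nu$.

(ii) $\int_{\gamma\ge\gamma_*/2}(\partial_4\log p_n)^2p_n\,\mathrm dz=O_P(1)$.

(iii) In probability, the posterior distribution of $\sum_kkZ_k^2/2b$ converges to a point mass at 1.

*Proof.* Condition on $\omega_*$, put $k_*=L/\gamma_*$ and first let $\omega=\omega_*+A_nz$ with $z$ in a compact set. For $k\le K$ the logit of $\lambda_k$ is $\gamma(k_*-k)+O(1)$. Since $k_*<K$ eventually, uniformly in $k$ and $z$,

$$\big|\lambda_k-I[k\le k_*]\big|\le C\exp(-\gamma_*|k-k_*|/2). \tag{8}$$

In the variables $(\kappa,\eta,\gamma)$, the gradient of $\log V_k$ is $(1-\lambda_k,\lambda_k,-k\lambda_k)$. Its Hessian is $\lambda_k(1-\lambda_k)$ times the outer square of $(-1,1,-k)$. The gradient in $z$ is thus $O(L^{-1/2})$ uniformly in $k$. It follows that $\chi_k(\omega)=\chi_k(\omega_*)\{1+o(1)\}$ uniformly, where the $\chi_k(\omega_*)$ are independent $\chi^2$-variables with one degree of freedom.

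The terms with $k\ge1$ contribute

$$-\frac12\sum_k\big\{\chi_k(\nabla\log V_k)(\nabla\log V_k)'+(1-\chi_k)\nabla^2\log V_k\big\}$$

to the Hessian of the log-likelihood in $z$. By inequality (8), the second part is $O_P(1/L)$, and so is the error from replacing $\lambda_k$ by $I[k\le k_*]$ in the first part. Apply the law of large numbers and add the term for $X_0$. The prior contributes $o(1)$. The Hessian of the log-posterior converges, uniformly in $z$, to $-J$, where

$$J=\mathrm{diag}\left\{\sigma_*^{-2},\ \frac12,\ \begin{pmatrix}1/(2\gamma_*)&-\{3/(2\gamma_*)\}^{1/2}\\-\{3/(2\gamma_*)\}^{1/2}&4\end{pmatrix}\right\}.$$

In particular $(J^{-1})_{44}=1/(4-3)=1$. The gradient $\dot\ell$ of the log-likelihood at $z=0$ has mean 0 and bounded variance.

It remains to exclude distant posterior mass. Estimate $\beta$ by $n^{-1/2}X_0$ and $\sigma^2$ by the mean of $X_k^2$ over $k\ge n/2$. Both errors are $O_P(n^{-1/2})$. For fixed $a>0$, estimate $(\eta,-\gamma)$ by regressing $\log(X_k^2/n)-E\log\chi_1(\omega_*)$ on $k\le aL$. If $\gamma_*<1/(2a)$, then $\log(V_k/n)=\eta_*-\gamma_*k+O(n^{-1/2})$ in this range, so the errors are $O_P(L^{-1/2})$ and $O_P(L^{-3/2})$.

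For a posterior draw $\omega$, the pairs $(\omega,Y)$ and $(\omega_*,Y)$ have the same law. Both are therefore this close to the same estimator, except on an event whose probability tends to 0 with $a$. Hence $A_n^{-1}(\omega-\omega_*)$ is tight. Together with the quadratic expansion, this proves (i) with centre $\omega_*+A_nJ^{-1}\dot\ell$. The last coordinate of that centre is then $\hat\gamma+o_P(\delta_n)$ and may be replaced by $\hat\gamma$.

For (ii), note that

$$\partial_\gamma\log p(\omega\mid Y)=-w_0-\tfrac12\sum_kk\lambda_k(\chi_k-1).$$

Under the joint law its second moment given $\omega$ is $w_0^2+\frac12\sum_kk^2\lambda_k^2$. Since $\lambda_k\le\min(1,e^{L+\eta-\kappa-\gamma k})$, this is at most $C_a(L+|\eta|+|\kappa|)^3$ on $\{\gamma\ge a\}$. The prior mean of that bound is $O(L^3)$. Markov's inequality proves (ii), because $2a\le\gamma_*\le1/a$ with probability near 1 for small $a$.

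Finally, the $Z_k$ are independent standard normal variables under the joint law, and Chebyshev's inequality gives (iii). ∎

Theorem 2(i) follows by Scheffé's lemma. For theorem 2(ii) it is enough to treat a deterministic sequence of outcomes along which $\omega_*$ converges, with a positive limit for $\gamma_*$, the limits in lemma 2 hold and the integral in lemma 2(ii) is bounded. Indeed, if the conclusion failed with probability bounded away from 0, such a sequence could be selected from the outcomes on which it fails.

Fix such a sequence. Write $T=T_n$ and $\Delta=T^{-1/2}$, and note that $K/T\to0$. With $e_j$ the $j$th unit vector, equation (6) becomes

$$p_n(z)\Pr(W>w\mid z)=e^{-w}p_n(z+\Delta we_4). \tag{9}$$

### B.2. Slowly changing functions

Call a sequence of functions $\psi=\psi_n$ *slow* if $|\psi|\le1$ and $\|\psi\|^2-\|P\psi\|^2=O(\Delta^2)$. Write $\tilde\psi=E(\psi\mid z)$, which is the result of applying the $\Theta$-update to $\psi$. Let $\Pi_1,\Pi_2,\Pi_3$ be the updates of $\beta,\kappa,\eta$.

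Each of the five factors $\Pi$ of $P$ satisfies

$$\|f-\Pi f\|^2\le\langle f,(I-\Pi)f\rangle\le\|f\|^2-\|\Pi f\|^2.$$

Apply the factors successively to a slow $\psi$. Every intermediate function is within $O(\Delta)$ of $\psi$, and $\|(I-\Pi)^{1/2}\psi\|=O(\Delta)$ for each factor. In particular,

$$\|\psi-\tilde\psi\|+\|Q_2\psi-\tilde\psi\|+\sum_{j=1}^3\|\Pi_j\psi-\tilde\psi\|+\mathcal E(\tilde\psi)^{1/2}=O(\Delta). \tag{10}$$

**Lemma 3.** Every slow sequence has a subsequence along which $\|\psi-\psi_\infty(\xi)\|\to0$ for some fixed function $\psi_\infty$ with $|\psi_\infty|\le1$.

*Proof.* For a compact set $\mathcal C$, define

$$R_j(s)=\int_{\mathcal C}|\tilde\psi(z+se_j)-\tilde\psi(z)|\,\mathrm dz.$$

The estimates below hold for every $\mathcal C$, so it may be enlarged when shifts are combined. On $\mathcal C$ the densities $p_n$ are eventually bounded away from 0.

Let $j\le3$. Put $\psi^{(j)}=E(\Pi_j\psi\mid z)$, which is within $O(\Delta)$ of $\tilde\psi$. Let $\dot\ell_j$ be the $z_j$-derivative of the log-posterior density of $(z,\Theta)$. Since $\Pi_j\psi$ is bounded and does not depend on $z_j$, differentiating the normal density of $\Theta$ given $z$ yields

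$$\partial_j\psi^{(j)}=\mathrm{cov}(\Pi_j\psi-\tilde\psi,\ \dot\ell_j\mid z).$$

The second moments of $\dot\ell_1,\dot\ell_2,\dot\ell_3$ under the respective full conditionals are

$$\sigma^{-2}+(nB_0)^{-1},\qquad\frac{n+r_0}{2n},\qquad\frac{K+u_0}{2L}.$$

These are $O(K)$ when $\kappa$ is bounded. The Cauchy–Schwarz inequality and equation (10) give $\int_{\mathcal C}|\partial_j\psi^{(j)}|\,\mathrm dz=O(K^{1/2}\Delta)\to0$. Hence $\sup_{|s|\le1}R_j(s)\to0$.

Now let $j=4$, and suppose that a stationary slice step moves $z$ to $z+\Delta we_4$. Given $W$, the density of $w$ is at least $e^{-(W-w)}$ on $0<w<W$. Restrict attention to $w<W\le w+1$. By equation (9), the joint density of $(z,w)$ is at least

$$e^{-1-w}\big[p_n(z+\Delta we_4)-e^{-1}p_n\{z+\Delta(w+1)e_4\}\big].$$

This is eventually bounded away from 0 on $\mathcal C\times(0,1)$. The bound on $\mathcal E(\tilde\psi)$ therefore gives $\int_0^1R_4(\Delta w)\,\mathrm dw=O(\Delta)$.

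For $0\le s\le\Delta/2$, write a shift by $s$ as a shift by $s+s'$ followed by a shift by $-s'$, and average over $0<s'<\Delta/2$. This shows that $R_4(s)=O(\Delta)$ uniformly. Adding such shifts gives $R_4(s)=O(|s|+\Delta)$ for $|s|\le1$.

The functions $\tilde\psi$ are thus bounded, and their translations are equicontinuous in $L^1$ on compact sets. By the Kolmogorov–Riesz criterion, a subsequence converges in $L^1$ on compact sets. The limit is invariant under shifts of $z_1,z_2,z_3$. Boundedness, the convergence of $p_n$ in $L^1$ and equation (10) complete the proof. ∎

Let $\mathcal AF=F''-\xi F'$ be the generator of $O_t$.

**Lemma 4.** Let $F$ be a smooth function of $\xi$ with compact support, and put $F_n=F+\Delta F'$. If $\psi$ is slow and $\|\psi-\psi_\infty(\xi)\|\to0$, then

$$T\langle F_n,P\psi-\psi\rangle\to\int\psi_\infty\,\mathcal AF\,\mathrm d\nu.$$

*Proof.* The derivative of $\Delta e^{\xi/\Delta}F$ is $e^{\xi/\Delta}F_n$. For large $n$ it follows that

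$$E(F_n\mid\gamma^+)=\frac{F(\xi+\Delta W)}{1-\exp(-b\gamma^+)}.$$

The numerator vanishes unless $\gamma^+\ge\gamma_*/2$. Thus $(S-I)F_n=\Gamma_n+o(\Delta^2)$ uniformly, where

$$\Gamma_n=E\{F(\xi+\Delta W)-F(\xi)-\Delta F'(\xi)\mid z,\Theta\}.$$

We first show that $\|\Gamma_n\|=o(\Delta)$. Put $\zeta=\sum_kkZ_k^2/2b$. Then

$$\Pr(W>w\mid z,\Theta)=\exp\Big\{-\frac12\sum_kZ_k^2(e^{kw/b}-1)\Big\}$$

lies between $\exp(-\zeta we^{Kw/b})$ and $\exp(-\zeta w)$. By lemma 2(iii) and $K/b\to0$, we have $E(W\mid z,\Theta)\to1$ in $\mu$-probability. The fourth-moment bound (5) gives convergence in $L^2(\mu)$. It also bounds the second-order Taylor remainder in $\Gamma_n$ by $O(\Delta^2)$ in norm. Hence $\|\Gamma_n\|=o(\Delta)$.

Next put $q_n=F'p_n$. Equation (9) and an integration by parts give

$$\begin{aligned}T\,p_n(z)E(\Gamma_n\mid z)&=\Delta^{-1}\int_0^\infty e^{-w}\{q_n(z+\Delta we_4)-q_n(z)\}\,\mathrm dw\\&=\int_0^\infty e^{-w}\,\partial_4q_n(z+\Delta we_4)\,\mathrm dw.\end{aligned} \tag{11}$$

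By lemma 2(i), $\partial_4q_n\to\partial_4(F'p_\infty)$ uniformly on compact sets. By lemma 2(ii) and the Cauchy–Schwarz inequality, the integral of $|\partial_4q_n|$ outside $\mathcal C$ is at most a constant times $\mu(z\notin\mathcal C)^{1/2}$. The convergence therefore holds in $L^1(\mathbb R^4)$. By continuity of translation, expression (11) has the same limit in $L^1$.

Finally, $\langle F_n,P\psi-\psi\rangle=\langle(S-I)F_n,Q_2\psi\rangle$. By equation (10) and $\|\Gamma_n\|=o(\Delta)$, this equals $\langle\Gamma_n,\tilde\psi\rangle+o(\Delta^2)$. After multiplication by $T$ it tends to

$$\int\psi_\infty(z_4)\,\partial_4(F'p_\infty)\,\mathrm dz=\int\psi_\infty\,\mathcal AF\,\mathrm d\nu.\qquad∎$$

### B.3. Convergence of the sampler

*Step 1: weak convergence.* Let $|f_n|\le1$, and suppose that $\bar f_n\to f$ in the weak-star topology of $L^\infty(\mathbb R)$. Every sequence has such a subsequence. For $\alpha>0$ define

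$$\psi=\frac\alpha T\sum_{i\ge0}\Big(1-\frac\alpha T\Big)^iP^if_n.$$

Then $\psi-P\psi=(\alpha/T)(f_n-P\psi)$, so $\psi$ is slow. By lemma 4, every limit supplied by lemma 3 satisfies

$$\int\psi_\infty(\alpha F-\mathcal AF)\,\mathrm d\nu=\alpha\int fF\,\mathrm d\nu.$$

Smooth functions with compact support form a core for the self-adjoint operator $\mathcal A$ in $L^2(\nu)$ (Bakry *et al.* (2014), section 3.2). Hence $\psi_\infty=\alpha\int_0^\infty e^{-\alpha t}O_tf\,\mathrm dt$.

Let $G$ be a bounded Lipschitz function of $\xi$. Theorem 1(i), applied to the adjoint $P^*$, gives $\|P^{*i}G-G\|^2\le Ci/T$. So the bounded functions $t\mapsto\langle G,P^{\lfloor tT\rfloor}f_n\rangle$ are asymptotically equicontinuous. The previous paragraph identifies the Laplace transform of each of their subsequential limits. Therefore

$$\langle G,P^{i_n}f_n\rangle\to\int G\,O_tf\,\mathrm d\nu\qquad\text{whenever }i_n/T\to t\ge0. \tag{12}$$

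Approximation in $L^1(\nu)$ extends this to every bounded measurable $G$.

*Step 2: strong convergence for a fixed function.* The limit (12) also holds for $P^*$, which is the sampler in reverse order. Apply it with $f_n$ equal to the sign of $P^{i_n}G-O_tG$. Since $O_t$ is self-adjoint, $\langle P^{i_n}G,f_n\rangle$ and $\langle O_tG,f_n\rangle$ have the same limit along every subsequence on which $\bar f_n$ converges. So $P^{i_n}G-O_tG\to0$ in $L^1(\mu)$, and by boundedness

$$\|P^{i_n}G-O_tG\|\to0. \tag{13}$$

*Step 3: uniformity.* Fix $t>0$, and take any $f_n$ as in step 1. The non-negative terms $\|P^if_n\|^2-\|P^{i+1}f_n\|^2$ sum to at most 1. So there are $i_n\le tT/2$ for which $P^{i_n}f_n$ is slow. Along a subsequence, $i_n/T\to s$ and, by lemma 3, $P^{i_n}f_n$ converges in norm to a function of $\xi$. By expression (12) this function is $O_sf$.

Applying expression (13) to the remaining sweeps gives $\|P^{\lfloor tT\rfloor}f_n-O_tf\|\to0$. Also $O_t\bar f_n\to O_tf$ pointwise and boundedly, because $O_t$ has a transition density. Every sequence $f_n$ thus has a subsequence along which the norm in theorem 2(ii) tends to 0. This proves part (ii).

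*Step 4: the mixing time.* An initial density $f$ becomes $P^{*i}f$ after $i$ sweeps. By parts (i) and (ii), the largest distance from $\mu$ after $\lfloor tT\rfloor$ sweeps converges to

$$\sup\Big\{\int_{\mathcal B}(O_tf-1)\,\mathrm d\nu:\ 0\le f\le2,\ \int f\,\mathrm d\nu=1,\ \mathcal B\subset\mathbb R\text{ measurable}\Big\}.$$

For each $\mathcal B$ the best $f$ is twice the indicator of a set of probability $1/2$. Borell's (1985) inequality states that, for two sets of given $\nu$-measures, the probability that a positively correlated standard normal pair lies in their product is greatest for half-lines pointing in the same direction. So $f=2I[\xi>0]$ is optimal. Then $O_tf>1$ exactly when $\xi>0$, and the normal orthant formula gives the value $\pi^{-1}\arcsin(e^{-t})$. This is continuous and strictly decreasing in $t$, and the distance is monotone in the number of sweeps. Part (iii) follows. ∎

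## Appendix C: Proof of theorem 3

The notation of equation (7) is retained, with $\chi_0=(X_0-n^{1/2}\beta)^2/\sigma^2$. Let $m_*$ be the true density of $Y$, and let $\hat\kappa$ be the logarithm of the mean of $X_k^2$ over $k>L^8$. Constants may depend on the prior and on the bounds in condition (c).

### C.1. Comparison with the joint law

At the design points $\phi_{2jn\pm k}=(-1)^j\phi_k$ for $1\le k<n$, and $\phi_{jn}$ is constant. Under the true law the $X_k$ are therefore independent normal variables with variance $\sigma_*^2$, with $E(X_0)=n^{1/2}\beta_*+o(1)$ and $|E(X_k)|\le Cn^{1/2}e^{-\rho k}$ for $k\ge1$.

Consider the set of $\omega$ with

$$|\beta-\beta_*|\le n^{-1/2},\qquad|\kappa-\kappa_*|\le n^{-1/2},\qquad0\le\eta\le1,\qquad\rho\le\gamma\le2\rho.$$

Its prior probability is at least $1/(Cn)$. On this set the Kullback–Leibler divergence from the true law of $X_k$ to $N(0,V_k)$ is

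$$\frac12\left[\log\frac{V_k}{\sigma_*^2}+\frac{\sigma_*^2}{V_k}-1+\frac{\{E(X_k)\}^2}{V_k}\right].$$

This is $O(L)$ for $k\le3L/\rho$ and $O(1/n)$ for larger $k$. The divergence for $X_0$ is $O(1)$. Jensen's inequality gives $E\log(m_*/m_2)=O(L^2)$, and the negative part of this logarithm has mean at most 1. By Markov's inequality and normal tail bounds, the event

$$\mathcal Y=\big\{m_*\le\exp(L^{5/2})\,m_2,\quad|\hat\kappa-\kappa_*|\le1,\quad X_k^2\le L^2\text{ for }L^3<k\le L^4\big\}$$

has true probability tending to 1.

Call $(\omega,Y)$ *regular* if

$$\max\Big(|\beta|,\sigma^{-2},\tau^{-2},\kappa,\eta,\gamma,\max_{0\le k<n}\chi_k\Big)\le L^3,\qquad\Big|\sum_{k>L^8}(\chi_k-1)\Big|\le n^{1/2}L^2,\qquad\gamma\ge L^{-4}.$$

Under the joint law, normal and gamma tail bounds show that the first two conditions fail with probability at most $\exp(-L^3/C)$. If $\gamma<L^{-4}$ and $\tau^{-2}\le L^3$, then $V_k\ge n/(eL^3)$ for $k\le L^4$. Given such an $\omega$, each of the independent events $X_k^2\le L^2$ in $\mathcal Y$ has probability at most $1/2$. So the joint probability that $\mathcal Y$ occurs and the pair is irregular is at most $2\exp(-L^3/C)$.

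On $\mathcal Y$, changing the law of $Y$ from $m_2$ to $m_*$ multiplies probabilities by at most $\exp(L^{5/2})$. Each draw of the stationary chain has the posterior distribution, and there are at most $n^4$ draws. With true probability tending to 1, therefore, $\mathcal Y$ occurs and every draw is regular.

### C.2. Proof of part (i)

We first bound the posterior density of $\Omega$ at a regular point. Change $\beta$ and $\kappa$ by at most $n^{-1/2}L^{-25}$, and change $\eta$ and $\log\gamma$ by at most $L^{-25}$. The effects are as follows.

- The log-prior and the log-likelihood of $X_0$ change by $o(1)$.
- For $1\le k\le L^8$, $\log V_k$ changes by $O(L^{-14})$. Since $\chi_k\le L^3$, these terms change the log-likelihood by $O(L^{-3})$ in total.
- For $k>L^8$, $V_k=\sigma^2\{1+O(n^{-3})\}$ throughout the neighbourhood. If $\kappa$ changes by $s$, these terms change the log-likelihood by $-\frac12\sum_{k>L^8}\{s+\chi_k(e^{-s}-1)\}+o(1)$. This is $o(1)$ by the second regularity condition.

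The posterior density is thus at least half its central value on a box of volume $16n^{-1}L^{-100}$. Hence, at every regular point,

$$p(\Omega\mid Y)\le nL^{100}. \tag{14}$$

Next we bound the sample covariance $\hat\Sigma$ of the draws. On $\mathcal Y$, regularity implies that

$$|\kappa-\hat\kappa|\le Cn^{-1/2}L^2,\qquad|\beta-n^{-1/2}X_0|\le Cn^{-1/2}L^2,\qquad|\eta|\le L^3.$$

The first three diagonal entries of $\hat\Sigma$ are therefore $O(L^4/n)$, $O(L^4/n)$ and $O(L^6)$. By theorem 1(i), the sample variance of $\gamma$ has expectation $O(U/n^4)$. As all the draws have $\gamma\ge L^{-4}$, the sample variance of $\log\gamma$ is at most $L^9U/n^4$ with probability tending to 1. Hadamard's inequality gives

$$\det(\hat\Sigma)\le CL^{23}U/n^6. \tag{15}$$

The mean squared Mahalanobis distance of the draws from their own mean is at most 4. By Jensen's inequality,

$$\frac1U\sum_uh(\Omega^{(u)})\ge(2\pi e)^{-2}\det(\hat\Sigma)^{-1/2}.$$

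Combining this with expressions (4), (14) and (15) gives

$$\frac B{\tilde B}=\frac1U\sum_u\frac{h(\Omega^{(u)})}{p(\Omega^{(u)}\mid Y)}\ge\frac{n^2}{U^{1/2}L^{112}}$$

with probability tending to 1. No attempt has been made to reduce the power of $L$.

### C.3. Proof of part (ii)

Draw $(\beta_*,\sigma_*)$ from the prior restricted to $[0,1]\times[1,2]$, and generate data with $g=0$. Let $B(s)$ be the Bayes factor when $X_1$ is replaced by $s$. It is a smooth even function of $s$. For a suitable constant $C_1$, the following three statements hold with probability tending to 1.

First, $B(X_1)\le n^{a/8}$. Indeed, the density of these data is at most a constant times $m_1$, so $B(X_1)$ has bounded mean.

Second, $B(C_1L^{1/2})\ge n$. To see this, write $B$ as the mean of

$$\prod_{k\ge1}(1-\lambda_k)^{1/2}\exp(\lambda_kX_k^2/2\sigma^2)$$

over the $H_1$-posterior of $\sigma^2$ and the prior of $(\tau^2,\gamma)$. Restrict the mean to $1/2\le\sigma^2\le5$, $1\le\tau^2\le2$ and $L/2\le\gamma\le L/2+1$. The residual mean square tends to $\sigma_*^2$ even when $X_1$ is replaced by $s=C_1L^{1/2}$, so the first restriction has posterior probability tending to 1. The other two have prior probability at least $n^{-w_0/2}/C$. On this region $\lambda_1\ge1/2$ and $\prod_k(1-\lambda_k)\ge n^{-1/2}/C$. Hence

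$$B(s)\ge C^{-1}n^{-w_0/2-1/4}\exp(s^2/20),$$

which exceeds $n$ if $C_1$ is sufficiently large.

Third, $\mathrm d\log B(s)/\mathrm ds\le2s$ for all $s>0$. The density $m_2$ decreases in $s$, being a mixture of centred normal densities in that coordinate. The full conditional of $\sigma^2$ under $H_1$ gives

$$-\frac{\mathrm d\log m_1}{\mathrm ds}=s\,E(\sigma^{-2}\mid Y,H_1)\le\frac{s(n+r_0)}{\sum_{k\ge2}X_k^2}\le2s.$$

These three statements imply that

$$\{s:\ |X_1|\le s\le C_1L^{1/2},\ \ n^{a/8}\le B(s)\le n^{a/4}\}$$

has Lebesgue measure at least $aL^{1/2}/(16C_1)$. Now add the signal $\theta_1^*\phi_1$, with $n^{1/2}\theta_1^*$ independent and uniform on $[0,2C_1L^{1/2}]$. This shifts $X_1$ into the set above with probability at least $a/(32C_1^2)-o(1)$.

By averaging, for each $n$ there are fixed values of $\beta_*$, $\sigma_*$ and $\theta_1^*$ in these ranges for which $n^{a/8}\le B\le n^{a/4}$ with at least that probability. They satisfy condition (c) for large $n$. On this event, apart from a set of vanishing probability, part (i) gives

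$$\tilde B\le n^{a/4}\,n^{-a/2}L^q\le n^{-a/8}.\qquad∎$$
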